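\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Optimality of the Multinomial Empirical Success Rule:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{hos} states that the multinomial empirical success rule is locally asymptotically minimax for the sum of pairwise regrets. We show by an example with three treatment ratios that this is false as stated. We then derive a corrected theorem from a single two-point inequality. Under the original assumptions, the rule is minimax for every pair, and no rule lowers its maximum total regret by more than 30 percent. The original conclusion holds exactly when the welfare contrasts have equal variances. We also prove the original finite sample bounds, at full strength, in a few lines.

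\medskip
\noindent\textit{Keywords:} statistical treatment rules, minimax regret, ranking, two-point bound.\\
\textit{JEL Classification:} C01, C44.
\end{abstract}

\section{Introduction}

A policy maker who rolls out a vaccine or a job search program must decide what share of the population to treat, since each person's outcome depends on how many others are treated. A natural procedure is to try $K$ shares in an experiment and adopt the one with the highest estimated welfare. \citet{hos}, henceforth HOS, call this the multinomial empirical success (MES) rule. They bound its regret in finite samples. Their main result, Theorem 4, views the rule as a list of pairwise comparisons and states that it is locally asymptotically minimax when the regrets of the comparisons are added up.

The argument of HOS has several stages. It passes to a Gaussian limit experiment, slices the parameter space, reduces to threshold rules by the Neyman--Pearson lemma, and optimizes the thresholds. It then returns to the original experiment by Le Cam's third lemma. Two lemmas of \citet{hp} are used along the way. In this paper we look for a direct argument.

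We make three contributions. First, we show that Theorem 4 of HOS cannot be proved at its stated strength, because it is false. Our counterexample satisfies all their assumptions, and the rule that does better is explicit. Second, we give a short proof of a corrected theorem. The proof compares each local alternative with its mirror image across the hyperplane on which two ratios tie. It needs the usual expansion of the log likelihood and none of the stages above. It gives the conclusion of HOS under equal variances, and two weaker conclusions with no added assumption. Third, we obtain their Theorems 1 and 2 and Corollary 1, unchanged, from one calculation.

After a review of earlier work, section \ref{sec:frame} fixes the notation and section \ref{sec:mes} gives the finite sample bound. Section \ref{sec:opt} contains the corrected theorem and the counterexample, and section \ref{sec:conc} concludes. The appendix contains the proofs.

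\subsection{Related Literature}

\citet{manski} bounds the regret of the empirical success rule by Hoeffding's inequality, and \citet{mt} extend the bound to many treatments. Our finite sample proof is their argument applied to weighted means, and we claim no new idea for it. \citet{hp} establish local asymptotic minimaxity for two treatments. Part (i) of our Theorem \ref{thm:main} is their result, which we reprove.

The ingredients of our lower bound are classical. The two-point inequality is that of \citet{lecam}, and adding such inequalities over the terms of a loss is the method of \citet{assouad}. Symmetric two-point priors appear in binary treatment choice in \citet{stoye} and, recently, \citet{ks}. Averaging over permutations to show that the natural selection or ranking rule is optimal goes back to \citet{bg} and \citet{eaton}. Part (ii) of Theorem \ref{thm:main} is a local asymptotic result of that kind.

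Unequal variances are known to cause trouble when a single population is to be selected. See \citet{gm} for zero--one loss and, closest to our setting, \citet{joo} for welfare regret. Those losses differ from the additive pairwise loss of HOS, so a separate counterexample is needed. A recent preprint, \emph{Ranking Treatment Saturations: Regret Bounds and Experimental Design} (arXiv:2606.18590), appears from its title to treat the same problem. We have not seen its text, and our statements concern only the 2022 paper.

\section{Framework}\label{sec:frame}

Interactions are anonymous: a person with treatment status $t\in\{0,1\}$ has outcome $Y_t(\pi)\in[0,1]$ when a fraction $\pi$ of the population is treated. The planner chooses among $K$ policies. Policy $k$ divides the population into cells $c$ with known shares $w_{kc}$ and mean outcomes $m_{kc}(\theta)$, where $\theta$ is the unknown state. Its welfare is
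\[
U_k(\theta):=\sum_c w_{kc}\,m_{kc}(\theta).
\]
Without covariates, a policy is a ratio $\pi_k$, and the cells are the untreated and the treated, with shares $1-\pi_k$ and $\pi_k$. With covariate strata of population shares $p_l$, a policy is a vector of ratios $(\pi_{kl})_l$, and the cells have shares $p_l(1-\pi_{kl})$ and $p_l\pi_{kl}$. Cells of share zero are omitted.

Given the assignments, the experiment supplies $N_{kc}\ge1$ outcomes from cell $c$ under policy $k$, all mutually independent. Let $\bar Y_{kc}$ be their average, and put
\[
\hat U_k:=\sum_c w_{kc}\bar Y_{kc},\qquad A_k:=\sum_c w_{kc}^2/N_{kc}.
\]

\section{Multinomial Empirical Success Rule}\label{sec:mes}

The MES rule picks an index $\hat k$ that maximizes $\hat U_k$. Ties may be broken in any way.

\begin{theorem}\label{thm:finite}
Fix $\theta$, let $k^*$ maximize $U_k(\theta)$, and let $\Delta_k:=U_{k^*}-U_k$. Then
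\[
U_{k^*}-\sum_{k=1}^K\Delta_k\exp\left(-\frac{2\Delta_k^2}{A_k+A_{k^*}}\right)\le E_\theta[U_{\hat k}]\le U_{k^*}.
\]
\end{theorem}

Without covariates, $A_k=(1-\pi_k)^2/N_{k0}+\pi_k^2/N_{k1}$, and this is Theorem 1 of HOS. With covariates, $A_k=\sum_l p_l^2\{(1-\pi_{kl})^2/N_{k0l}+\pi_{kl}^2/N_{k1l}\}$, and it is their Theorem 2. A coarser stratification gives their Corollary 1.

\section{Asymptotic Optimality}\label{sec:opt}

Now let the sample consist of $n$ independent draws from $Q_\theta$, where $\theta$ ranges over an open subset of $\mathbb R^d$. Index the pairs $k<k'$ by $j=1,\dots,J$, and write $g_j:=U_k-U_{k'}$. A rule $\delta_n$ has components $\delta_{n,j}\in[0,1]$, giving the probability of ranking $k$ above $k'$. Its risk is
\[
R(\delta_n,\theta):=\sum_{j=1}^J R_j(\delta_n,\theta),\qquad
R_j(\delta_n,\theta):=g_j(\theta)\bigl[\one(g_j(\theta)>0)-E_\theta\delta_{n,j}\bigr].
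\]
Write $\theta_{n,h}:=\theta_0+h/\sqrt n$, and let $E_{n,h}$ denote expectation under $Q^n_{\theta_{n,h}}$. The following conditions are Assumptions 3, 4 and 5(i) of HOS.

\begin{assum}\label{a1}
Each $g_j$ vanishes at $\theta_0$ and is differentiable there, with gradient $a_j$.
\end{assum}
\begin{assum}\label{a2}
The family $Q_\theta$ is differentiable in quadratic mean at $\theta_0$, and its information matrix $I_0$ is nonsingular.
\end{assum}
\begin{assum}\label{a3}
An estimator $\hat\theta_n$ satisfies $\sqrt n(\hat\theta_n-\theta_{n,h})\rightsquigarrow N(0,I_0^{-1})$ under $\theta_{n,h}$, for every $h$.
\end{assum}

Let $\sigma_j^2:=a_j'I_0^{-1}a_j$. The rule under study is
\[
\delta^R_{n,j}:=\one\bigl(g_j(\hat\theta_n)>0\bigr).
\]
HOS divide $g_j(\hat\theta_n)$ by a standard error, which does not change its sign. We take every $\sigma_j$ to be positive, as they implicitly do. A pair with $\sigma_j=0$ has $\sqrt nR_j(\delta_n,\theta_{n,h})\to0$ under every rule and can be dropped.

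Let $\D$ be the class of sequences $\delta=(\delta_n)$ for which $\beta_j(h):=\lim_nE_{n,h}\delta_{n,j}$ exists for all $j$ and $h$. Define
\[
V(\delta):=\sup_{H}\ \liminf_{n\to\infty}\ \max_{h\in H}\sqrt n\,R(\delta_n,\theta_{n,h}),
\]
where $H$ ranges over the finite subsets of $\mathbb R^d$. Define $V_j$ in the same way from $R_j$. Theorem 4 of HOS asserts that
\begin{equation}\label{eq:claim}
V(\delta^R)=\inf_{\delta\in\D}V(\delta).
\end{equation}

After a linear change of parameter we may assume that $I_0$ is the identity. Then $a_j=\sigma_ju_j$ for a unit vector $u_j$. For $\delta\in\D$, Assumption \ref{a1} gives
\begin{equation}\label{eq:limit}
\sqrt nR_j(\delta_n,\theta_{n,h})\to r_j(\delta,h):=\sigma_j\,u_j'h\,\bigl[\one(u_j'h>0)-\beta_j(h)\bigr].
\end{equation}
Since the sets $H$ are finite, $V_j(\delta)=\sup_hr_j(\delta,h)$ and $V(\delta)=\sup_h\sum_jr_j(\delta,h)$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
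\[
f(t):=|t|\,\Phi(-|t|),\qquad \kappa:=\max_tf(t),\qquad S_jh:=h-2(u_j'h)u_j.
\]
The reflection $S_j$ reverses the $j$-th contrast. The next lemma says that no rule beats $\delta^R$ on average over a point and its reflection.

\begin{lemma}\label{lem}
Under Assumptions \ref{a1}--\ref{a3}, $\delta^R\in\D$ and $r_j(\delta^R,h)=\sigma_jf(u_j'h)$. For every $\delta\in\D$, the function $r_j(\delta,\cdot)$ is continuous and
\begin{equation}\label{eq:key}
\tfrac12\bigl[r_j(\delta,h)+r_j(\delta,S_jh)\bigr]\ge\sigma_jf(u_j'h)\qquad\text{for all }h.
\end{equation}
\end{lemma}

All the positive results follow by averaging \eqref{eq:key}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] For every $j$, $V_j(\delta^R)=\inf_{\delta\in\D}V_j(\delta)=\kappa\sigma_j$. Hence $\delta^R$ minimizes $\sum_jV_j$.
\item[(ii)] If $\sigma_1=\dots=\sigma_J$, then \eqref{eq:claim} holds.
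\item[(iii)] For any $K$ and any variances, $\inf_{\delta\in\D}V(\delta)\ge0.7\,V(\delta^R)$.
\end{enumerate}
\end{theorem}

The condition in (ii) is automatic for $K=2$. It also holds when the $K$ welfare estimates are asymptotically independent and equally precise. The proof uses $\hat\theta_n$ only through the limit law of each estimated contrast. The theorem therefore applies to the MES comparisons $\one(\hat U_k>\hat U_{k'})$ whenever the differences $\hat U_k-\hat U_{k'}$ are efficient.

Part (i) concerns a sum of suprema, whereas \eqref{eq:claim} concerns the supremum of a sum. HOS identify the two in the proof of their Theorem 3(ii), where the $j$-th term of the risk is evaluated at a parameter $h_j(b_j,0)$ of its own. In \eqref{eq:claim}, one $h$ must serve all pairs. The following example shows that the step cannot be repaired.

\begin{exmp}\label{ex}
Let $(\pi_1,\pi_2,\pi_3)=(0,\frac12,1)$, $\theta\in(-\frac12,\frac12)^3$ and $\theta_0=0$. Each draw contains one outcome under each ratio. Whatever the person's own treatment, the outcome under $\pi_k$ is
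\[
\tfrac12+s_k\xi_k\in[0,1],\qquad (s_1,s_2,s_3):=\tfrac1{28}(7,1,7),
\]
where the $\xi_k$ are independent with densities $(1+\theta_k\xi)/(2\sqrt3)$ on $[-\sqrt3,\sqrt3]$. Then $E_\theta\xi_k=\theta_k$ and $U_k=\frac12+s_k\theta_k$. The densities are smooth in $\theta$ and bounded away from zero on their common support. The score at $\theta_0$ is $(\xi_1,\xi_2,\xi_3)'$, so $I_0$ is the identity. The sample mean $\hat\theta_n$ of this vector satisfies Assumption \ref{a3} by the Lindeberg central limit theorem. Thus Assumptions \ref{a1}--\ref{a3} hold, and sample variances give the consistent standard errors that HOS also require. Moreover, $U_k(\hat\theta_n)=\hat U_k+O_p(1/n)$, so $\delta^R$ is asymptotically the MES ranking.
\end{exmp}

\begin{theorem}\label{thm:counter}
In Example \ref{ex} there is a $\delta\in\D$ with $V(\delta)<V(\delta^R)$. Hence \eqref{eq:claim} fails. The rule $\delta$ is nonrandomized and always returns a transitive ranking.
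\end{theorem}

The reason is that, in the states that are worst for $\delta^R$, the welfare of the precisely measured ratio $\pi_2$ lies between the other two. In those states, good news about $\pi_3$ is bad news about $\pi_1$. A rule that makes slight use of this fact has a smaller maximum risk.

\section{Conclusion}\label{sec:conc}

The finite sample welfare bounds of HOS hold as stated, but their asymptotic optimality theorem needs an additional hypothesis. One reflection inequality shows that equal variances suffice. Without that hypothesis, the same inequality gives optimality for each pair and near optimality for the total. We have not determined the exact set of covariance matrices for which \eqref{eq:claim} holds, or the best constant in Theorem \ref{thm:main}(iii).

\appendix
\section*{Appendix}

\paragraph{Proof of Theorem \ref{thm:finite}}
By \citet[Theorem 2]{hoeffding}, a sum of independent variables with ranges of lengths $\ell_i$ exceeds its mean by at least $t\ge0$ with probability at most $\exp(-2t^2/\sum_i\ell_i^2)$. For $k\ne k^*$, the difference $\hat U_k-\hat U_{k^*}$ is such a sum, with mean $-\Delta_k$ and $\sum_i\ell_i^2=A_k+A_{k^*}$. It is nonnegative when $\hat k=k$. Therefore
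\[
0\le U_{k^*}-E_\theta[U_{\hat k}]=\sum_k\Delta_k\Pr(\hat k=k)\le\sum_k\Delta_k\exp\left(-\frac{2\Delta_k^2}{A_k+A_{k^*}}\right).
\]
\hfill$\square$

\paragraph{Proof of Lemma \ref{lem}}
By the delta method, $\sqrt n\,g_j(\hat\theta_n)/\sigma_j\rightsquigarrow N(u_j'h,1)$ under $\theta_{n,h}$. So $\delta^R$ has $\beta_j(h)=\Phi(u_j'h)$, and \eqref{eq:limit} gives the first claim.

Let $\Lambda_n(h)$ be the likelihood ratio of $\theta_{n,h}$ to $\theta_0$. Assumption \ref{a2} implies that, under $\theta_0$,
\[
\log\Lambda_n(h)=h'Z_n-\tfrac12\|h\|^2+o_p(1),\qquad Z_n\rightsquigarrow Z\sim N(0,I),
\]
where $Z_n$ does not depend on $h$ \citep[Theorem 7.2]{vdv}. For any $\delta\in\D$ and any $h,\tilde h$,
\[
E_{n,h}[1-\delta_{n,j}]+E_{n,\tilde h}[\delta_{n,j}]
\ge E_{n,0}\bigl[(1-\delta_{n,j})\Lambda_n(h)+\delta_{n,j}\Lambda_n(\tilde h)\bigr]
\ge E_{n,0}\min\{\Lambda_n(h),\Lambda_n(\tilde h)\}.
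\]
The minimum is nonnegative and converges in distribution, so Fatou's lemma yields
\begin{equation}\label{eq:two}
1-\beta_j(h)+\beta_j(\tilde h)\ge E\min\bigl\{e^{h'Z-\|h\|^2/2},\,e^{\tilde h'Z-\|\tilde h\|^2/2}\bigr\}=2\Phi\bigl(-\tfrac12\|h-\tilde h\|\bigr).
\end{equation}
The expectation here is the integral of the smaller of the $N(h,I)$ and $N(\tilde h,I)$ densities, which we evaluate on each side of the hyperplane midway between the means.

By \eqref{eq:two} and symmetry, $|\beta_j(h)-\beta_j(\tilde h)|\le1-2\Phi(-\frac12\|h-\tilde h\|)$, which gives continuity. In \eqref{eq:key} we may exchange $h$ and $S_jh$, so assume $t:=u_j'h\ge0$. The left side is then $\frac12\sigma_jt\,[1-\beta_j(h)+\beta_j(S_jh)]$. Since $\|h-S_jh\|=2t$, \eqref{eq:two} bounds it below by $\sigma_jt\,\Phi(-t)$.
\hfill$\square$

\paragraph{Values of $f$}
The constants in Theorems \ref{thm:main}(iii) and \ref{thm:counter} use the bounds
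\begin{equation}\label{eq:num}
\kappa<0.17,\qquad f(t)<0.15\ \text{ if }|t|\le0.46\text{ or }|t|\ge1.1.
\end{equation}
To check them, note that $f'(t)=\Phi(-t)-t\phi(t)$ and $f''(t)=(t^2-2)\phi(t)$ for $t>0$. Thus $f'$ decreases from $\frac12$ on $(0,\sqrt2]$ and then increases to $0$. So $f$ has a single peak on $[0,\infty)$ and is concave on $[0,\sqrt2]$. To five decimals,
\[
\begin{array}{c|cccccc}
t&0.46&0.60&0.75&0.76&0.86&1.10\\\hline
\Phi(-t)&0.32276&0.27425&0.22663&0.22363&0.19489&0.13567
\end{array}
\]
and $\phi(0.75)=0.30114$, $\phi(0.76)=0.29887$. Hence $f'(0.76)<0<f'(0.75)<0.001$, and concavity gives $\kappa\le f(0.75)+0.00001<0.17$. Finally, $f(0.46)$ and $f(1.1)$ are both below $0.15$.

\paragraph{Proof of Theorem \ref{thm:main}}
(i) Taking suprema in \eqref{eq:key} gives $V_j(\delta)\ge\kappa\sigma_j=V_j(\delta^R)$.

For the other parts, let $\nu$ be a probability measure on $\mathbb R^d$ that is invariant under every $S_j$. Integrating \eqref{eq:key} and summing over $j$ gives, for every $\delta\in\D$,
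\begin{equation}\label{eq:avg}
V(\delta)\ge\int\sum_jr_j(\delta,h)\,d\nu(h)\ge\int\sum_j\sigma_jf(u_j'h)\,d\nu(h).
\end{equation}

(ii) Since the $g_j$ are pairwise differences, we can write $a_{(k,k')}=v_k-v_{k'}$ with $\sum_kv_k=0$. By hypothesis the points $v_k$ are equidistant, so they form a regular simplex centered at $0$. The reflection $S_{(k,k')}$ therefore exchanges $v_k$ and $v_{k'}$. It fixes the other vertices and every vector orthogonal to all the vertices. So the $S_j$ generate a finite group, and this group leaves the last integrand in \eqref{eq:avg} unchanged. Taking $\nu$ uniform on the orbit of any $h$ gives $V(\delta)\ge\sum_jr_j(\delta^R,h)$. Now take the supremum over $h$.

(iii) Take $\nu=N(0,s^2I)$, which is invariant under all reflections. Integration by parts gives
\[
\int f(u_j'h)\,d\nu(h)=2s\int_0^\infty z\phi(z)\Phi(-sz)\,dz=\frac{s}{\sqrt{2\pi}}\left(1-\frac{s}{\sqrt{1+s^2}}\right).
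\]
At $s=3/4$ this equals $0.3/\sqrt{2\pi}>0.119>0.7\kappa$. By \eqref{eq:avg}, $V(\delta)\ge0.7\kappa\sum_j\sigma_j\ge0.7\,V(\delta^R)$.
\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:counter}}
In the example, $\sigma_{(1,2)}=\sigma_{(2,3)}=\sigma:=\sqrt{50}/28$ and $\sigma_{(1,3)}=1.4\,\sigma$. For $k=1,3$, put $x_k:=(7h_k-h_2)/\sqrt{50}$. The pair $x=(x_1,x_3)$ ranges over $\mathbb R^2$. By Lemma \ref{lem}, the total limiting risk of $\delta^R$ is $\sigma\rho(x)$, where
\[
\rho(x):=f(x_1)+f(x_3)+1.4\,f(z),\qquad z:=(x_1-x_3)/1.4.
\]
Thus $V(\delta^R)=\sigma M$, where
\[
M:=\sup_x\rho(x)\ge\rho(0.6,-0.6)\ge1.2\,[\Phi(-0.6)+\Phi(-0.86)]>0.56.
\]

\noindent\textbf{Step 1: } We show that $C:=\{x:\rho(x)\ge0.56\}$ is compact and that $x_1x_3<0$ on $C$.

If one of $|x_1|,|x_3|,|z|$ lies outside $(0.46,1.1)$, then \eqref{eq:num} gives $\rho(x)\le3.4\times0.17-0.02=0.558$. So on $C$ all three lie in this interval, and the closed set $C$ is bounded. If $x_1$ and $x_3$ had the same sign at a point of $C$, we would have $|z|<0.64/1.4<0.46$, a contradiction.

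\medskip
\noindent\textbf{Step 2: } We define the competing rule.

For $k=1,3$, let $X_{n,k}:=\sqrt n\,(7\hat\theta_{n,k}-\hat\theta_{n,2})/\sqrt{50}$, and let $W_n:=X_{n,3}-X_{n,1}/50$. The limiting covariance of $X_{n,1}$ and $X_{n,3}$ is $1/50$. Hence, under $\theta_{n,h}$, the pair $(X_{n,1},W_n)$ converges to independent variables
\[
X\sim N(x_1,1),\qquad W\sim N\bigl(x_3-x_1/50,\ 1-50^{-2}\bigr).
\]
Let $\psi(w):=\one(w>1)-\one(w<-1)$. For $0<\eps<\frac12$, let $\delta^\eps$ agree with $\delta^R$ except that
\[
\delta^\eps_{n,(1,2)}:=\one\bigl(X_{n,1}>\eps\,\psi(W_n)\bigr).
\]
The discontinuities of this rule have limiting probability zero. So $\delta^\eps\in\D$, with $\beta_{(1,2)}(h)=E\,\Phi(x_1-\eps\psi(W))$.

The rule departs from $\delta^R$ only if $|X_{n,1}|\le\eps$ and $|W_n|>1$. In that case $|X_{n,3}|>|X_{n,1}|$, so $\pi_3$ is ranked first or last. The ranking therefore remains transitive.

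\medskip
\noindent\textbf{Step 3: } We compare the maximum risks.

By \eqref{eq:limit} and Taylor's theorem, the total limiting risk of $\delta^\eps$ is $\sigma\rho_\eps(x)$, where
\[
\rho_\eps(x)=\rho(x)+x_1E\bigl[\Phi(x_1)-\Phi(x_1-\eps\psi(W))\bigr]\le\rho(x)+\eps\,b(x)+B\eps^2.
\]
Here $b(x):=x_1\phi(x_1)\,E\psi(W)$ and $B:=\sup\{|t\,\phi'(s)|:|s-t|\le1\}<\infty$.

The function $b$ is continuous and $|b|\le1$. The expectation $E\psi(W)$ has the sign of $x_3-x_1/50$, so $b(x)<0$ whenever $x_1x_3<0$. By Step 1, there is an $\eta>0$ such that $b\le-\eta$ on $C$. Bounding $\rho_\eps$ separately on $C$ and on its complement gives
\[
\sup_x\rho_\eps(x)\le\max\{M-\eta\eps,\ 0.56+\eps\}+B\eps^2.
\]
For small $\eps$ the right side is less than $M$, and then $V(\delta^\eps)<V(\delta^R)$.
\hfill$\square$

\end{document}
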